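# The price of compression in Newton-type gradient tracking: exponents 1/2, 2/5 and 1/3 on quadratics with similar Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** CoNet-GIANT adds message compression to the Newton-type distributed algorithm Network-GIANT, with the aim of keeping a comparable convergence rate. We determine how comparable the two rates can be. We consider constant step-sizes, symmetric weights with network condition number $\chi$, and quadratic costs with condition number $\kappa$ whose local Hessians agree up to a fixed factor. For operators with relative mean-square error $C\le 1/64$, the best worst-case asymptotic convergence time is $\Theta\big(\chi(1+C\kappa/\chi)^{\nu}\big)$. It is therefore independent of $\kappa$ without compression and polynomial in $\kappa$ with it. The exponent is $\nu=1/2$ for arbitrary operators and $\nu=2/5$ for unbiased ones. Linear extrapolation in the compression module lowers it to $1/3$, and no predictor that uses only the past of its own channel does better. A worst-case lower bound $\Omega(\kappa^{1/3})$ also holds for each individual general compression operator with a fixed low-dimensional codebook, in even dimension and with equal memory parameters. This covers max-norm quantization, norm-sign compression and Top-$k$ with $k$ below a quarter of the dimension. All lower bounds hold already for identical local Hessians.

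## I. Introduction

Two ways of saving communication in decentralized optimization are to send shorter messages and to use curvature so that fewer messages are needed. CoNet-GIANT, proposed by Das and Dey [1], does both. It takes the Newton-type gradient-tracking iteration of Network-GIANT [2] and sends its two vectors through the compression module of [4], [5]. Das and Dey report a linear rate comparable to the uncompressed one and note that their sufficient conditions may not be tight. Those conditions force a step-size $\eta=O(\kappa^{-3})$ and certify the contraction factor $1-\eta/(2\kappa)$. The main attraction of a Newton-type method is a rate free of the condition number $\kappa$ when the agents hold similar data. We ask whether a better analysis or a better tuning can deliver such a rate under compression.

The closest earlier results leave this open. The refined analysis in [3] treats Network-GIANT without compression. The method of [6] compresses Hessians rather than iterates. Alimisis, Davies and Alistarh [7] give upper bounds in the server model; they transmit a preconditioner and then use a number of bits per coordinate that is logarithmic in the condition number. Tight rates are known for uncompressed first-order gradient tracking [8] and for first-order error feedback [9]. We know of no earlier lower bound that separates Newton-type gradient tracking from its compressed version.

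Our contributions are the following. They all concern constant step-sizes and symmetric weight matrices.

- For quadratics with similar Hessians and $C\le 1/64$, we find the optimal worst-case convergence time of CoNet-GIANT jointly in $\kappa$, $C$ and the network, up to a factor depending only on the similarity. The exponent of $\kappa$ is $1/2$ in general and $2/5$ for unbiased operators (Theorem III.1).
- In the same setting, replacing the memory of the module by linear extrapolation gives the exponent $1/3$ at no extra communication. This is optimal among all predictors, linear or not, that use only the past of their own channel (Theorem III.1).
- The cube-root barrier is not caused by an adversarial choice of operator. In even dimension and with equal memory parameters, it holds for every general compression operator with a fixed low-dimensional codebook (Theorem III.2). For accurate quantizers that send a scale and a direction, $\Theta(\log\kappa)$ bits per coordinate are thus necessary and sufficient for a $\kappa$-free rate (Corollary III.1).

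Several tools are borrowed. Small-gain arguments in weighted norms were applied to gradient tracking in [12]. The role of the $H_2$ norm for multiplicative white noise is classical [13]. Prediction and extrapolation have been used for compressed optimization in [10], [11]. Our hard Hessian comes from a random splitting in the style of Kashin [14]. No result of [1] is used in the proofs.

### Organization

§II fixes the setting and §III states the results. §IV applies them to the operators tested in [1]. The remaining proofs are in Appendix A.

## II. Problem formulation and notations

*Notations.* Local vectors $w_1,\dots,w_n\in\mathbb R^p$ are stacked into $w\in\mathbb R^{np}$. We write $J=\frac1n\mathbf 1\mathbf 1^\top\otimes I_p$ and $w_\perp=w-Jw$. The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm. For a random sequence $(w(t))_{t\ge0}$ and $\varrho\in(0,1]$, put
$$\Delta w(t)=w(t+1)-w(t),\qquad |w|_\varrho^2=\sum_{t\ge0}\varrho^{-2t}\,\mathsf E\|w(t)\|^2 .$$
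We omit the subscript when $\varrho=1$.

### A. Problem description

A network of $n\ge2$ agents seeks the minimizer $x^*\in\mathbb R^p$, $p\ge 2$, of
$$\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\tfrac12x^\top A_ix-a_i^\top x .$$
Agent $i$ knows only $f_i$. We write $\mathbf A=\operatorname{diag}(A_1,\dots,A_n)$.

### B. Standing assumptions

**Assumption II.1 (Weights).** The matrix $W$ is symmetric, nonnegative and doubly stochastic, and its graph is connected. We let $\phi$ be the largest eigenvalue of $I-W$, and $\chi\ge1$ the ratio of $\phi$ to the smallest positive eigenvalue.

**Assumption II.2 (Similar Hessians).** For given $0<\mu\le L$ and $\vartheta\ge1$, the symmetric matrices $A_i$ satisfy $\mu I\preceq A_i\preceq LI$ and $A_i\preceq\vartheta A_j$ for all $i,j$. We put $\kappa=L/\mu$.

The case $\vartheta=1$ is that of a common Hessian. Every lower bound below uses only such instances, so it also applies to the smooth strongly convex class of [1].

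### C. Compression operators

**Definition II.1.** A possibly random map $\mathcal Q:\mathbb R^p\to\mathbb R^p$ is

- *$C$-accurate* if $\mathsf E\|\mathcal Q(v)-v\|^2\le C\|v\|^2$ for all $v$;
- *unbiased* if $\mathsf E\,\mathcal Q(v)=v$ for all $v$;
- a *general compression operator* [1], [5] if it is $C$-accurate and $\mathsf E\|\mathcal Q(v)/r-v\|^2\le(1-\delta)\|v\|^2$ for all $v$, where $\delta\in(0,1]$ and we take $r\ge1$.

Different calls of $\mathcal Q$ use independent randomness.

**Definition II.2.** The operator has a *$(b,k)$-codebook* if all its outputs lie in a fixed union of at most $2^{bp}$ linear subspaces of dimension at most $k$.

Such an output is described by $b$ bits per coordinate and $k$ exact real numbers.

## III. CoNet-GIANT and its limits

### A. Key steps of CoNet-GIANT

Let $\Gamma=\gamma(I-W)\otimes I_p$. The decision variable $x$ and the gradient tracker $y$ evolve by
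$$\Delta x=-\Gamma\hat x-\eta\mathbf A^{-1}y,\qquad \Delta y=-\Gamma\hat y+\mathbf A\,\Delta x,\qquad y_i(0)=\nabla f_i(x_i(0)).\tag{1}$$
We allow all constant $\eta,\gamma>0$ with
$$g:=\gamma\phi=\|\Gamma\|\le2 .$$
This includes the range $\gamma\in(0,1]$ of [1].

*The compression module.* On each channel $w\in\{x,y\}$ the agents keep a prediction $h_w$ and compress the innovation:
$$v_w=w-h_w,\qquad q_{w,i}=\mathcal Q(v_{w,i}),\qquad \hat w=h_w+q_w .\tag{2}$$
The compression error is $e_w=\hat w-w=q_w-v_w$.

*Predictors.* CoNet-GIANT uses the *standard predictor*
$$h_w(t+1)=(1-\alpha_w)h_w(t)+\alpha_w\hat w(t),\qquad \alpha_w\in(0,1].\tag{3}$$
More generally, a *predictor* is any deterministic rule that computes $h_w(t)$ from $t$, an initial memory, and $\hat w(0),\dots,\hat w(t-1)$. A *finite linear predictor* has the form $h_w(t)=\sum_{j=1}^m\pi_j\hat w(t-j)$, where the values at negative times are the initial memory. One example is *linear extrapolation*,
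$$h_w(t+1)=2\hat w(t)-\hat w(t-1).\tag{4}$$

*Convergence time.* Define
$$\mathcal E(t)=\mathsf E\big[\|x(t)-\mathbf 1\otimes x^*\|^2+\|y(t)\|^2+\|v_x(t)\|^2+\|v_y(t)\|^2\big].$$
Up to factors independent of $t$, this is the sum of the five errors studied in [1].

A *design* consists of $\eta$, $\gamma$ and the two predictors. Given a design and a set of operators, let $\rho$ be the supremum of $\limsup_t\mathcal E(t)^{1/(2t)}$ over those operators, all instances satisfying Assumption II.2, all $x(0)$, and all initial memories. The *convergence time* is
$$\tau=\frac1{1-\rho},$$
with $\tau=\infty$ if $\rho\ge1$. The design may depend on $\mu$, $L$, $\vartheta$, $W$ and the set of operators.

### B. Convergence analysis

We consider three settings.

| Setting | Predictors | Operators | Exponent $\nu$ |
|---|---|---|---|
| (a) | standard | all $C$-accurate ones | $1/2$ |
| (b) | standard | all unbiased $C$-accurate ones | $2/5$ |
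| (c) | arbitrary | either of these two sets | $1/3$ |

The first result gives necessary conditions on the step-sizes.

**Lemma III.1.** *Let Assumptions II.1 and II.2 hold, let $0\le C\le1/64$, and suppose that a design has $\tau<\infty$. Then $\eta\ge1/\tau$ and $g\ge\chi/\tau$. Moreover, in settings (a), (b) and (c) respectively,*
$$\frac{C\kappa\,\eta g^2}{g+\eta}\le1200,\qquad \frac{(C\kappa)^2\eta^2g^4}{g+\eta}\le12800,\qquad C\kappa\,\eta g^2\le8 .\tag{5}$$

The proof is in Appendix A-B.

*Sketch of the proof of Lemma III.1.* The uncompressed iteration is affine invariant, but Definition II.1 is Euclidean. A compression error can therefore carry a signal from one eigenspace of the Hessian to another.

An error on the $x$-channel along a direction of curvature $L$ moves the tracker by $gL$ times its size. When $\eta\le g$, an error on the $y$-channel along a direction of curvature $\mu$ changes $\Delta x$ by about $\eta g/\mu$ times its size, for about $1/g$ iterations. Coherent errors add up to $\eta/\mu$, and uncorrelated errors to $\eta\sqrt g/\mu$. A good predictor can remove the persistent part, but not the first response $\eta g/\mu$.

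The loop through both channels thus has gain $C\kappa\eta g$ times $1$, $\sqrt g$ or $g$. Stability requires this gain to be bounded.

The next result shows that these restrictions determine the optimal rate.

**Theorem III.1.** *Let Assumptions II.1 and II.2 hold and let $0\le C\le1/64$. In each of the settings (a), (b), (c), the infimum $\tau^*$ of $\tau$ over all designs satisfies*
$$\frac{\chi}{51}\Big(1+\frac{C\kappa}{\chi}\Big)^{\nu}\le\tau^*\le K_\vartheta\,\chi\Big(1+\frac{C\kappa}{\chi}\Big)^{\nu},$$
*where $K_\vartheta$ depends only on $\vartheta$. The upper bound is attained by*
$$g=c_\vartheta\Big(1+\frac{C\kappa}{\chi}\Big)^{-\nu},\qquad \eta=\frac{g}{48\vartheta^5\chi},\tag{6}$$
*for a small $c_\vartheta>0$ depending only on $\vartheta$. The predictor is (3) with $\alpha_x=\alpha_y=1$ in settings (a) and (b), and (4) in setting (c).*

*Proof.* The left sides in (5) increase in both $\eta$ and $g$. Substituting $\eta\ge1/\tau$ and $g\ge\chi/\tau$, and using $\chi+1\le2\chi$, gives respectively
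$$\tau^2\ge\frac{C\kappa\chi}{2400},\qquad \tau^5\ge\frac{(C\kappa)^2\chi^3}{25600},\qquad \tau^3\ge\frac{C\kappa\chi^2}{8}.$$
In each case $\chi(C\kappa/\chi)^\nu\le49\tau$. Also $\chi\le g\tau\le2\tau$. Adding these inequalities and using $(1+u)^\nu\le1+u^\nu$ proves the lower bound. The upper bound is proved in Appendix A-C. ∎

**Remark III.1 (When compression is free).** For fixed $\vartheta$, the uncompressed time is $\Theta(\chi)$. Within the range of Theorem III.1, compression preserves this order exactly when $C=O(\chi/\kappa)$.

Theorem III.1 takes the worst operator in a class. The following bound holds for each operator separately.

**Theorem III.2.** *Let Assumptions II.1 and II.2 hold and let $p$ be even. Let $\mathcal Q$ be a general compression operator with a $(b,k)$-codebook, where $1\le k<p/4$. Suppose that both channels use*

1. *the standard predictor with any $\alpha_x=\alpha_y\in(0,1/r]$, or*
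2. *the same finite linear predictor $\pi$, with $(1+\sum_j|\pi_j|)\sqrt C\le1/2$.*

*Then, for all $\eta$ and $\gamma$, the convergence time with the single operator $\mathcal Q$ satisfies*
$$\tau\ge c\Big(\frac{\beta^2\kappa}{\chi^2}\Big)^{1/3},\qquad \beta:=(30\cdot16^{b})^{-p/(p-4k)} .\tag{7}$$
*The constant $c>0$ depends only on $(C,\delta)$ in case 1 and only on $\pi$ in case 2.*

The proof is in Appendix A-D.

**Corollary III.1.** *Fix $W$, $\vartheta$ and an even $p\ge8$. Consider CoNet-GIANT with $\alpha_x=\alpha_y$ and a $\frac1{64}$-accurate operator with a $(b,1)$-codebook. To keep $\tau$ bounded as $\kappa\to\infty$, it is necessary that $b\ge\frac1{16}\log_2\kappa-O(1)$. With a suitable operator and design, $b=\frac12\log_2\kappa+O(1)$ suffices.*

*Proof.* Apply (7) with $r=1$, $\delta=63/64$ and $\beta^2\ge30^{-4}2^{-16b}$. For sufficiency, keep $\|v\|$ and round $v/\|v\|$ to an $\varepsilon$-net of the unit sphere with at most $(3/\varepsilon)^p$ points, where $\varepsilon^2=1/(64\kappa)$. Then apply Theorem III.1(a) with $C=\varepsilon^2$. ∎

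## IV. Examples

We apply the results to the operators tested in [1]. Fix $W$, $\vartheta$ and an even $p\ge6$.

- *Top-$k$ sparsification* has a $(1,k)$-codebook, with $r=1$ and $\delta=k/p$. The condition $k<p/4$ covers the ridge-regression setting $(p,k)=(20,3)$ of [1].
- *Norm-sign compression* $\|v\|_\infty\operatorname{sign}(v)$ takes its values on at most $3^p$ lines. One may take $C=r=p$ and $\delta=1/p$.
- *Unbiased $B$-bit max-norm quantization* takes its values on at most $(2^B+1)^p$ lines. One may take $C=p4^{-B}$ and $r=1/\delta=1+C$.

For each of these, Theorem III.2 gives $\tau=\Omega(\kappa^{1/3})$ for all step-sizes and all $\alpha_x=\alpha_y\le1/r$. For the quantizer with $4^B\ge64p$, the optimal time is $O(\kappa^{2/5})$ with the standard predictor and exactly $\Theta(\kappa^{1/3})$ with linear extrapolation.

The fourth operator of [1] is *random sparsification*. Its unbiased rescaling is the operator used to prove the lower bounds in settings (b) and (c). With the standard predictor, dropping each coordinate with probability only $1/65$ already forces $\tau=\Omega(\kappa^{2/5})$. That proof needs just one Hessian, so tuning the step-sizes with knowledge of the Hessian does not help.

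## V. Conclusion

On quadratics with similar Hessians, compression of fixed accuracy $0<C\le 1/64$ turns the $\kappa$-free convergence time of Network-GIANT into a polynomial one. The exact worst-case exponents are $1/2$ and $2/5$ for CoNet-GIANT, and $1/3$ for its best predictive variant. The lower bounds concern the iteration (1)–(2). They do not cover time-varying step-sizes, several compression rounds per iteration, or compression in a Hessian-dependent norm. We have also not determined the exact exponent of an individual operator, such as Top-$k$, under the standard predictor.

## Appendix A. Proofs

Throughout we take $x^*=0$, that is, $\sum_ia_i=0$. In the lower bounds this is a choice of instance. In the upper bound it loses no generality, because (3) and (4) commute with translations.

### A. Technical results

The forward shift satisfies $|w(\cdot+1)|_\varrho\le\varrho|w|_\varrho$, with equality if $w(0)=0$. Hence
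$$|\Delta w|_\varrho\ge(1-\varrho)|w|_\varrho\quad\text{whenever }|w|_\varrho<\infty .\tag{8}$$

Let $\psi_1,\dots,\psi_n$ be orthonormal eigenvectors of $\gamma(I-W)$. The corresponding eigenvalues are $0=g_1<g_2\le\dots\le g_n$, where $g_2=g/\chi$ and $g_n=g$. We write $s=z-1$.

Suppose that all $A_i$ equal $A$, and let $Au=\lambda u$. Along $\psi_j\otimes u$, the recursion (1) becomes
$$(s+g_j)x+\eta y/\lambda=-g_je_x,\qquad (s+g_j)y-\lambda sx=-g_je_y .$$
Its determinant is $D_j(s)=(s+g_j)^2+\eta s$, and
$$x=\frac{-g_j(s+g_j)e_x+\eta g_je_y/\lambda}{D_j(s)},\qquad y=\frac{-\lambda g_js\,e_x-g_j(s+g_j)e_y}{D_j(s)} .\tag{9}$$
The standard predictor adds the relation
$$(s+\alpha_w)v_w=s\,w-\alpha_we_w .\tag{10}$$
These relations describe both the transfer functions and the solutions proportional to $z^t$. We will use
$$0<D_j(s)\le4g^2+5g\eta+2\eta^2\le4s^2\quad\text{at }s=g+\eta .\tag{11}$$
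Any pair $(x(0),y(0))$ with zero averages is an admissible initialization: take $a_i=Ax_i(0)-y_i(0)$.

**Lemma A.1.** *If $\tau<\infty$, then $|1-\eta|\le1-1/\tau$, and so $1/\tau\le\eta<2$. If the set of operators contains an unbiased one, then also $g\ge\chi/\tau$.*

*Proof.* Take any common Hessian $A$. Since $J\Gamma=0$, we have $Jy=\mathbf AJx$ and $Jx(t+1)=(1-\eta)Jx(t)$. This proves the first claim.

For an unbiased operator, $(\mathsf Ex,\mathsf Ey)$ obeys (1) without errors. Since $D_2(0)>0>D_2(-g_2)$, this recursion has a nonzero real solution proportional to $(1+s)^t$ for some $s\in(-g_2,0)$. Hence $\rho\ge1-g/\chi$. ∎

**Lemma A.2.** *Let a causal linear filter have a transfer matrix $F$ that is analytic for $|z|\ge\varrho$, with $\|F(z)\|\le\varphi(z)$ on $|z|=\varrho$. Its gain in $|\cdot|_\varrho$ is at most $\sup\varphi$. On martingale-difference inputs, its gain is at most the root mean square of $\varphi$ over that circle. Both bounds also hold for norms truncated at a time $T$.*

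*Proof.* The first bound follows from Parseval's identity. For martingale differences $e(t)$, the responses to different times are orthogonal in $L^2$. The squared norm of the output is then $\sum_t\varrho^{-2t}\,\mathsf E\operatorname{mean}_{|z|=\varrho}\|F(z)e(t)\|^2$, which gives the second bound. Truncation is justified by causality. ∎

**Lemma A.3.** *Under the hypotheses of Theorem III.2, there is an orthogonal projector $P$ on $\mathbb R^p$ such that every stack $q$ of $n$ outputs of $\mathcal Q$ satisfies*
$$\|(I\otimes P)q_\perp\|\ge\beta\|q_\perp\|,\qquad \|(I\otimes(I-P))q_\perp\|\ge\beta\|q_\perp\| .$$

*Proof.* Choose $P$ uniformly among the projectors of rank $p/2$. By [15, Lemma 2.2], for a unit vector $d$ and $0<\theta<1$,
$$\Pr\big(\|Pd\|^2\le\theta/2\big)\le\exp\big(\tfrac p4(1-\theta+\ln\theta)\big).$$
Taking $\theta=8\beta^2$ gives $\Pr(\|Pd\|\le2\beta)\le(5\beta)^{p/2}$. The same bound holds for $I-P$.

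There are at most $4^{bp}$ sums of two codebook subspaces. In the unit sphere of each, choose a $\beta$-net with at most $(3/\beta)^{2k}$ points. The probability that $P$ or $I-P$ maps some net point to a vector of norm at most $2\beta$ is bounded by
$$2\cdot4^{bp}(3/\beta)^{2k}(5\beta)^{p/2}\le2\big(15\cdot16^b\beta^{1-4k/p}\big)^{p/2}=2^{1-p/2}<1 .$$
Fix a $P$ outside this event. Every difference $d$ of two outputs then satisfies $\|Pd\|\ge\beta\|d\|$ and $\|(I-P)d\|\ge\beta\|d\|$. The lemma follows from the identity $\|q_\perp\|^2=\frac1{2n}\sum_{i,j}\|q_i-q_j\|^2$. ∎

**Lemma A.4.** *For the modules of Theorem III.2 there is a constant $K$, depending only on $(C,\delta)$ in case 1 and on $\pi$ in case 2, such that the following hold on either channel when the initial memory is zero.*

1. *If $Jw\equiv0$ and $|w|,|v|<\infty$, then $|v|\le K|q_\perp|$.*
2. *For each $\epsilon\in(0,1]$ there is $\sigma\in[\epsilon/K,\epsilon/2]$, determined by $\epsilon$ and the module, such that $|\hat w|_{1-\sigma}\le K|w|_{1-\sigma}$ whenever $|w|_{1-\sigma}$ and $|v|_{1-\sigma}$ are finite.*

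*Proof.* *Standard predictor.* Put $\theta=\alpha r\in(0,1]$. Writing $v-\alpha q=(1-\theta)v+\theta(v-q/r)$ and using convexity gives $|v-\alpha q|^2\le(1-\theta\delta)|v|^2$. If $Jw\equiv0$, then $Jv(0)=0$ and $Jv(t+1)=J(v-\alpha q)(t)$, so $|J(v-\alpha q)|=|Jv|$. Therefore
$$\theta\delta|v|^2\le|v_\perp|^2-|v_\perp-\alpha q_\perp|^2\le2\alpha|v|\,|q_\perp| .$$
This proves the first assertion with the constant $2/\delta$.

For the second, let $\varrho=1-\sigma$. We have
$$h(t+1)=(1-\theta)h(t)+\theta w(t)+\theta\big(q(t)/r-v(t)\big),$$
and $|q/r-v|_\varrho\le(1-\delta/2)(|w|_\varrho+|h|_\varrho)$. Using $h(0)=0$ for the first inequality below and (8) for the second, we obtain
$$(\theta\delta/2-\sigma)|h|_\varrho\le2\theta|w|_\varrho,\qquad \sigma|h|_\varrho\le2\theta(|w|_\varrho+|h|_\varrho).$$
If $\epsilon<8\theta$, take $\sigma=\delta\epsilon/32$ and use the first inequality. Otherwise take $\sigma=\epsilon/2$ and use the second. In both cases $|h|_\varrho\le(8/\delta)|w|_\varrho$. It remains to note that $|\hat w|_\varrho\le|w|_\varrho+\sqrt C(|w|_\varrho+|h|_\varrho)$.

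*Finite linear predictor.* Put $\ell=1+\sum_j|\pi_j|$, so that $\ell\sqrt C\le1/2$. If $Jw\equiv0$, then $Jv=-\pi*Je$. Hence
$$|v|\le|Jv|+|v_\perp|\le(\ell-1)|e|+|q_\perp|+|e|\le|q_\perp|+|v|/2 .$$
For the second assertion take $\sigma=\epsilon/(4m)$, so that $\varrho^{-m}\le4/3$. Then
$$|\hat w|_\varrho\le|w|_\varrho+\sqrt C\big(|w|_\varrho+\tfrac43\ell|\hat w|_\varrho\big)\le\tfrac32|w|_\varrho+\tfrac23|\hat w|_\varrho .\qquad∎$$

### B. Proof of Lemma III.1

Lemma A.1 gives the first two claims and $\eta<2$. For (5) we may assume $C>0$. Let the common Hessian have the eigenvector $u_+=(1,1,0,\dots,0)/\sqrt2$ with eigenvalue $L$, and let it equal $\mu I$ on the orthogonal complement. That complement contains $u_-=(1,-1,0,\dots,0)/\sqrt2$. Superscripts $\pm$ denote components along $u_\pm$. At $s=g+\eta$ we have $s+\alpha_w\le5$.

#### Step 1: Arbitrary operators

For $0<\varepsilon\le\sqrt C$, the operator
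$$\mathcal Q(v)=v+\varepsilon(v^-u_+-v^+u_-)$$
is $C$-accurate. We seek a solution along $\psi_n$ proportional to $(1+s)^t$, with $s=g+\eta$. Write $D=D_n(s)$. By (9) and (10), in a direction of curvature $\lambda$ we have $(v_x,v_y)^\top=G_\lambda(e_x,e_y)^\top$, where
$$G_\lambda=\begin{pmatrix}-d_x&\xi_1/\lambda\\-\lambda\xi_2&-d_y\end{pmatrix},\qquad d_w=\frac{s\,g(s+g)/D+\alpha_w}{s+\alpha_w}\in(0,1],$$
$$\xi_1=\frac{\eta gs}{D(s+\alpha_x)},\qquad \xi_2=\frac{gs^2}{D(s+\alpha_y)} .$$
Put $\xi=\xi_1\xi_2$. From (11) and $D^2\ge4\eta s(s+g)^2$,
$$\frac{\eta g^2}{400(g+\eta)}\le\xi\le\frac14 .$$
Suppose that the first inequality in (5) fails. Then $\kappa\xi>3/C$, and so
$$\operatorname{tr}(G_\mu G_L)=d_x^2+d_y^2-(\kappa+\kappa^{-1})\xi\le-2/C,\qquad \det(G_\mu G_L)=(d_xd_y+\xi)^2<2 .$$
Thus $G_\mu G_L$ has real eigenvalues, and the smaller one equals $-1/\varepsilon^2$ for some $\varepsilon\le\sqrt C$.

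Let $e^+$ be a real eigenvector for it, and put $e^-=-\varepsilon G_Le^+$. Then $e^+=\varepsilon G_\mu e^-$. These two equations say exactly that the errors are those produced by $\mathcal Q$. We have found a run whose innovations are nonzero and grow like $(1+s)^t$. This contradicts $\tau<\infty$.

#### Step 2: Arbitrary predictors

Let $\mathcal Q$ keep each coordinate independently with probability $1/(1+C)$, multiply the kept coordinates by $1+C$, and set the others to zero. It is unbiased and $C$-accurate. Each error component $e^\pm$ has variance $\frac C2\big((v^+)^2+(v^-)^2\big)$.

By Gershgorin's theorem, some agent $i$ has $\gamma_i:=\gamma(1-W_{ii})\ge g/2$. Define
$$X(t)=\mathsf E\big[v_{x,i}^+(t)^2+v_{x,i}^-(t)^2\big],$$
and define $Y(t)$ in the same way on the $y$-channel. Initialize so that $Y(0)>0$. By (1),
$$y(t+1)=(1-\eta)y(t)-\Gamma\hat y(t)-\mathbf A\Gamma\hat x(t).\tag{12}$$

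Condition on all coin flips up to time $t$, except those for the $x$-message of agent $i$ at time $t$. This fixes $\hat y(t)$, and hence $h_y(t+1)$. By (12), $v_{y,i}^+(t+1)$ is a constant minus $L\gamma_ie_{x,i}^+(t)$. Therefore
$$Y(t+1)\ge\tfrac18CL^2g^2X(t).\tag{13}$$

Next, condition on all coin flips up to time $t+1$, except those for the $y$-message of agent $i$ at time $t$. This fixes $x(t+1)$, $\hat x(t+1)$ and $h_x(t+2)$. By (1) and (12), $v_{x,i}^-(t+2)$ is a constant plus $(\eta\gamma_i/\mu)e_{y,i}^-(t)$. Therefore
$$X(t+2)\ge\tfrac18C\eta^2g^2\mu^{-2}Y(t).$$
Together these give $Y(t+3)\ge(C\kappa\eta g^2/8)^2Y(t)$. Since $Y(t)\to0$, the third inequality in (5) follows.

#### Step 3: Unbiased operators with the standard predictor

Keep the run of Step 2. The $u_-$ components form a linear system driven by the variables $e^-_{w,j}(t)$. These have mean zero and are pairwise uncorrelated across channels, agents and times. Let $\zeta$ be the impulse response from $e_{y,i}^-$ to $v_{x,i}^-$. Discarding all other contributions to the variance gives
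$$\sum_tX(t)\ge\frac C2\Big(\sum_t\zeta(t)^2\Big)\sum_tY(t).\tag{14}$$
In particular $\zeta$ is square summable, so its transform converges for $|z|>1$. Evaluate it at $s=g+\eta$. By (9)–(11) and $\sum_j\psi_j(i)^2g_j=\gamma_i\ge g/2$,
$$\sum_t\zeta(t)(1+s)^{-t}=\frac{\eta s}{\mu(s+\alpha_x)}\sum_j\frac{\psi_j(i)^2g_j}{D_j(s)}\ge\frac{\eta g}{40\mu s} .$$
We have $\zeta(0)=0$ and $\sum_{t\ge1}(1+s)^{-2t}\le1/(2s)$. The Cauchy–Schwarz inequality therefore yields
$$\sum_t\zeta(t)^2\ge\frac{\eta^2g^2}{800\mu^2(g+\eta)} .$$
Insert this in (14), sum (13) over $t$, and divide by $\sum_tY(t)\in(0,\infty)$. The result is the second inequality in (5). ∎

### C. Proof of the upper bound in Theorem III.1

Here $\lesssim$ hides factors depending only on $\vartheta$, and not on the choice of $c_\vartheta$. Use (6) with $c_\vartheta\le1/20$, and put $\varrho=1-\eta/2$. Then $\varrho^{-2}\le1.1$.

#### Step 1: Resolvent estimates

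Let $|z|\ge\varrho$ and $z\ne1$. For $j\ge2$ we have $|s+g_j|\ge g_j-\eta/2\ge g_j/2$, and hence $|s|\le3|s+g_j|$. Write $R=(s+\Gamma)^{-1}=J/s+R_\perp$. Then
$$\|R_\perp\|\le\frac2{g_2},\qquad\|sR\|\le3,\qquad\|R\Gamma\|\le5\omega,\qquad\text{where }\omega:=\frac g{|s|+g} .\tag{15}$$

Let $B=I_n\otimes A_1^{1/2}$, which commutes with $\Gamma$ and $J$. The matrix $M=B^{-1}\mathbf AB^{-1}$ satisfies $\vartheta^{-1}I\preceq M\preceq\vartheta I$. Put $\tilde x=Bx$, $\tilde e_x=Be_x$, $\tilde y=B^{-1}y$ and $\tilde e_y=B^{-1}e_y$. The transform of (1) is
$$\tilde x=-R\Gamma\tilde e_x-\eta RM^{-1}\tilde y,\qquad \tilde y=sRM\tilde x-R\Gamma\tilde e_y .\tag{16}$$
Eliminating $\tilde x$ gives
$$N\tilde y=-sRMR\Gamma\tilde e_x-R\Gamma\tilde e_y,\qquad N:=I+\eta sRMRM^{-1}.\tag{17}$$

Put $U=JMJM^{-1}$ and $N_0=I+(\eta/s)U$. By (15) and (6),
$$\|N-N_0\|=\eta\,\|R_\perp MJM^{-1}+sRMR_\perp M^{-1}\|\le\frac{8\vartheta^2\eta}{g_2}=\frac1{6\vartheta^3} .$$
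The matrix $U$ maps into the range of $J$. On that range it acts as $U_0=\overline M\;\overline{M^{-1}}$, where a bar denotes the average of the diagonal blocks. The arithmetic–harmonic mean inequality gives $\overline{M^{-1}}\succeq\overline M^{\,-1}$. So $U_0$ is similar to a symmetric matrix with spectrum in $[1,\vartheta^2]$. The similarity is given by $\overline M^{1/2}$, whose condition number is at most $\vartheta$.

Since $\eta\vartheta^2\le1$, we have $|s+\eta\theta|\ge\eta/2$ for all $\theta\in[1,\vartheta^2]$. Hence
$$N_0^{-1}=I-\eta(s+\eta U_0)^{-1}U$$
exists and has norm at most $1+2\vartheta^3\le3\vartheta^3$. It follows that $N$ is invertible, with $\|N^{-1}\|\le6\vartheta^3$.

#### Step 2: Stability without errors

The subspace $\mathcal M=\{(x,y):J(y-\mathbf Ax)=0\}$ contains the initial state and is preserved by (1), whatever the errors. By Step 1, the error-free iteration has no eigenvalue $z\ne1$ with $|z|\ge\varrho$.

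A fixed point in $\mathcal M$ satisfies $\Gamma y=0$ and $\Gamma x+\eta\mathbf A^{-1}y=0$. Multiplying the second equation by $y^\top$ gives $y=0$. Then $\Gamma x=0$ and $J\mathbf Ax=0$ give $x=0$. So the spectral radius on $\mathcal M$ is less than $\varrho$. In particular, the free response has finite $|\cdot|_\varrho$-norm, and Lemma A.2 applies to the forced response.

#### Step 3: Gains from the errors to the increments

By (15) and (17),
$$\|\tilde y\|\lesssim\omega\big(\sqrt L\|e_x\|+\|e_y\|/\sqrt\mu\big).$$
Since $\eta\omega\le g$, (16) then gives $\|s\tilde x\|\lesssim g\sqrt L\|e_x\|+\eta\omega\|e_y\|/\sqrt\mu$. In the original coordinates, (16) reads
$$sx=-sR\Gamma e_x-\eta B^{-1}(sR)M^{-1}\tilde y,\qquad sy=-sR\Gamma e_y+B(sR)M(s\tilde x).$$
Therefore, on $|z|=\varrho$,
$$\begin{aligned}\|sx\|&\lesssim(g+\sqrt\kappa\,\eta\omega)\|e_x\|+(\eta\omega/\mu)\|e_y\|,\\ \|sy\|&\lesssim Lg\|e_x\|+(g+\sqrt\kappa\,\eta\omega)\|e_y\| .\end{aligned}\tag{18}$$
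On the same circle we have $|s|\le2$ and
$$\omega\le1,\qquad \operatorname{mean}\omega^2\le\operatorname{mean}\frac{g^2}{|s+g|^2}=\frac{g^2}{\varrho^2-(1-g)^2}\le2g,\qquad |s|\,\omega\le g .\tag{19}$$

#### Step 4: Closing the loop

Truncate all norms $|\cdot|_\varrho$ at a time $T$, and let $O(1)$ denote terms bounded uniformly in $T$.

In settings (a) and (b), put $d_w=\Delta w$, so that $v_w(t+1)=d_w(t)-e_w(t)$. In setting (c), put $d_w(t)=\Delta w(t)-\Delta w(t-1)$ with $\Delta w(-1)=0$. Then $v_w(t+1)=d_w(t)-2e_w(t)+e_w(t-1)$ for $t\ge1$. In every setting,
$$|v_w|_\varrho\le1.1\big(|d_w|_\varrho+3|e_w|_\varrho\big)+O(1).$$
Since $|e_w|_\varrho\le\sqrt C|v_w|_\varrho\le|v_w|_\varrho/8$, it follows that $|v_w|_\varrho\le2|d_w|_\varrho+O(1)$.

Now apply Lemma A.2 to the four blocks in (18), using the first, second or third bound of (19) in setting (a), (b) or (c). In (b) the errors are martingale differences. In (c) the transfer matrices carry the extra factor $s/z$. With $\Omega=1,\sqrt g,g$ respectively, we obtain
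$$\begin{aligned}|e_x|_\varrho&\lesssim\sqrt C(g+\sqrt\kappa\,\eta\Omega)|e_x|_\varrho+\sqrt C(\eta\Omega/\mu)|e_y|_\varrho+O(1),\\ |e_y|_\varrho&\lesssim\sqrt CLg|e_x|_\varrho+\sqrt C(g+\sqrt\kappa\,\eta\Omega)|e_y|_\varrho+O(1).\end{aligned}$$

In each setting $g^2\Omega=g^{1/\nu}$. By (6), the product of the off-diagonal coefficients is
$$C\kappa\eta g\Omega\le(C\kappa/\chi)\,g^{1/\nu}\le c_\vartheta^2 .$$
Since $\eta\Omega\le g$, the same bound gives $\sqrt{C\kappa}\,\eta\Omega\le c_\vartheta$. The diagonal coefficients are thus at most $2c_\vartheta$.

For small enough $c_\vartheta$, the two inequalities bound $|e_x|_\varrho$ and $|e_y|_\varrho$ uniformly in $T$. By Step 2 the same holds for $x$ and $y$, and hence for $v_x$ and $v_y$. Thus $\rho\le\varrho$ and $\tau\le2/\eta$. This is the upper bound, with $K_\vartheta=96\vartheta^5/c_\vartheta$. ∎

### D. Proof of Theorem III.2

Here $\lesssim$ hides factors depending only on $(C,\delta)$ in case 1 and on $\pi$ in case 2. Assume $\tau<\infty$, so that $1/\tau\le\eta<2$ by Lemma A.1. Both runs below have a common Hessian, zero initial memories and $Jx(0)=0$. Hence $Jx\equiv Jy\equiv0$.

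#### Step 1: The consensus step-size cannot be small

Take $A=\mu I$, $x(0)\ne0$ and $y(0)=0$. Choose $\sigma$ from Lemma A.4 with $\epsilon=1/\tau$, and put $\varrho=1-\sigma$. Since $\varrho>\rho$, all norms below are finite. With $u=y/\mu$ and $\hat u=\hat y/\mu$, (1) gives
$$u(t+1)=(1-\eta)u(t)-\Gamma\big(\hat x(t)+\hat u(t)\big),\qquad \Delta(u-x)=-\Gamma\hat u .$$
We have $u(0)=0$, and $|1-\eta|\le\varrho-\sigma$ by Lemma A.1. Together with (8), this yields
$$\sigma|u|_\varrho\le g(|\hat x|_\varrho+|\hat u|_\varrho),\qquad \sigma|u-x|_\varrho\le g|\hat u|_\varrho .$$
By Lemma A.4, $\sigma(|x|_\varrho+|u|_\varrho)\le3Kg(|x|_\varrho+|u|_\varrho)$. Since $x\not\equiv0$ and $\sigma\ge1/(K\tau)$,
$$g\gtrsim1/\tau .\tag{20}$$

#### Step 2: Each channel bounds the messages of the other

Take $A=LP+\mu(I-P)$, with $P$ from Lemma A.3. Let $x(0)=0$, and let $(a_i)$ be nonzero with zero sum. All sequences in this run have finite norm $|\cdot|$. Rearranging (1) gives
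$$\mathbf A\Gamma\hat x=-\Delta y-\eta y-\Gamma\hat y,\qquad \eta\mathbf A^{-1}\Gamma\hat y=\Delta^2x+\eta\Delta x+\Gamma\Delta\hat x .\tag{21}$$

With zero memory, the standard predictor is convolution with $\pi_j=\alpha(1-\alpha)^{j-1}$, $j\ge1$. In both cases put $\ell=1+\sum_j|\pi_j|$, which equals $2$ in case 1. For a sequence $u$, define
$$(\mathcal Du)(t)=u(t)-\sum_{j=1}^t\pi_ju(t-j),\qquad [u]=|\mathcal Du| .$$
Then $\mathcal D\hat w=q_w$ and $[u]\le\ell|u|$. Moreover,
$$\big(\mathcal D(u(\cdot+1))\big)(t)=(\mathcal Du)(t+1)+\pi_{t+1}(\mathcal Du)(0),$$
so $[\Delta u]\le(1+\ell)[u]$. We also have
$$[\hat w]=|q_w|\lesssim|v_w|,\qquad [w]\le[\hat w]+\ell|e_w|\lesssim|v_w| .$$
The map $\mathcal D$ commutes with constant matrices. Applying it to (21) and using $\eta,g\le2$ gives
$$|\mathbf A\Gamma q_x|\lesssim|v_y|,\qquad \eta|\mathbf A^{-1}\Gamma q_y|\lesssim|v_x| .\tag{22}$$

#### Step 3: The messages reach both eigenspaces

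By Lemma A.3 and the first assertion of Lemma A.4,
$$|\mathbf A\Gamma q_x|\ge Lg_2\,|(I\otimes P)q_{x,\perp}|\gtrsim Lg_2\beta\,|v_x|,$$
$$|\mathbf A^{-1}\Gamma q_y|\ge\frac{g_2}\mu\,|(I\otimes(I-P))q_{y,\perp}|\gtrsim\frac{g_2\beta}\mu\,|v_y| .$$
Combining these with (22) gives
$$Lg_2\beta\,|v_x|\lesssim|v_y|,\qquad \frac{\eta g_2\beta}{\mu}\,|v_y|\lesssim|v_x| .$$
Since $v_y(0)=y(0)\ne0$, we conclude that $\kappa\beta^2\eta g_2^2\lesssim1$. Finally, $\eta\ge1/\tau$, and $g_2=g/\chi\gtrsim1/(\chi\tau)$ by (20). Hence $\tau^3\gtrsim\beta^2\kappa/\chi^2$, which is (7). ∎
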